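\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand\U{\mathrm{U}}
\newcommand\BIC{\mathrm{BIC}}
\newcommand\UBIC{\mathrm{UBIC}}
\newcommand\CV{\mathrm{CV}}
\newcommand\norm[1]{\lVert #1\rVert}

\title{On zero padding and the uncertainty-penalized\\ Bayesian information criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uncertainty-penalized Bayesian information criterion (UBIC) chooses among partial differential equations (PDEs) fitted to data. Thanasutives and Fukui showed that it coincides with the ordinary BIC of certain overparameterized models. We prove their theorem by appending zero columns to the library, which needs no intercept and lets one library serve every model. We also determine, for Gaussian regression, when the UBIC shares the selection consistency of the BIC.
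\end{abstract}

\noindent\textbf{Keywords:} Bayesian information criterion $\cdot$ PDE discovery $\cdot$ overparameterization

\section{Definitions}
A potential model approximates $N$ samples of a time derivative $u_t$ by $\Phi\xi$, where the columns of the library $\Phi$ are candidate terms and $\xi$ holds the fitted coefficients. An intercept, if present, is the last entry of $\xi$ and multiplies a column of ones. The likelihood $\mathcal{L}(\Phi,\xi)$, maximized over any nuisance parameter such as the noise variance, depends on its arguments only through $\Phi\xi$. With $\norm{\xi}_0$ counting nonzero entries, the criterion of \citet{BIC} is
\begin{equation}\label{eq:BIC}
\BIC_{\Phi}(\xi)=-2\log\mathcal{L}(\Phi,\xi)+\log(N)\norm{\xi}_0.
\end{equation}
\citet{UBIC} add a charge for the model's quantified uncertainty $\U_\xi$:
\begin{equation}\label{eq:UBIC}
\UBIC_{\Phi}(\xi,\U_\xi)=\BIC_{\Phi}(\xi)+\log(N)\,\U_\xi.
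\end{equation}
As in \citet{source}, the uncertainty is rounded to an integer. They take $\U_\xi\ge1$, and we also allow $\U_\xi=0$.

\section{Main proof (Padding the library with zeros)}
The theorem of \citet{source} states that every potential model $(\Phi,\xi)$ can be extended, by further columns and coefficients, to a model $(\tilde\Phi,\hat\xi)$ satisfying
\begin{equation}\label{eq:claim}
\tilde\Phi\hat\xi=\Phi\xi,\qquad
\norm{\hat\xi}_0=\norm{\xi}_0+\U_\xi,\qquad
\BIC_{\tilde\Phi}(\hat\xi)=\UBIC_{\Phi}(\xi,\U_\xi).
\end{equation}
To prove it, append $\U_\xi$ zero columns to $\Phi$ and $\U_\xi$ ones to $\xi$:
\begin{equation}\label{eq:padding}
\tilde\Phi=\bigl(\,\Phi\mid 0\,\bigr),\qquad
\hat\xi=\begin{pmatrix}\xi\\ \mathbf{1}\end{pmatrix}.
\end{equation}
The fitted vector, and hence the likelihood, is unchanged, while the number of nonzero coefficients rises by $\U_\xi$. The BIC therefore rises by $\log(N)\,\U_\xi$, which gives the UBIC. \hfill$\square$

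\medskip
The added coefficients never enter the likelihood, so $\hat\xi$ maximizes it in the enlarged model whenever $\xi$ does in the original one. Equation (\ref{eq:claim}) holds for every model, data set and $N$. Thus the UBIC on the original models and the BIC on the padded models always make the same selection, and in particular they behave identically as $N\to\infty$.

The idea of absorbing the uncertainty into redundant coefficients belongs to \citet{source}, whose short proof is the only earlier one we know. They separate a nonzero intercept $\epsilon$ from the other terms, reduce the problem to solving $\tilde A\tilde\xi=\epsilon\mathbf{1}$ with $\norm{\tilde\xi}_0=\U_\xi+1$, and solve it by sharing $\epsilon$ among $\U_\xi+1$ equal columns. Equation (\ref{eq:padding}) dispenses with these three steps. It still delivers their block form, with $\tilde A=(\mathbf{1}\mid0)$ and $\tilde\xi=(\epsilon,1,\dots,1)^\top$, and it covers models without an intercept. Their library also changes with each model's fitted intercept and uncertainty. Here, if an integer $M$ bounds the uncertainties, the single library $(\Phi\mid0_{N\times M})$ serves all models: extend each $\xi$ by $\U_\xi$ ones and $M-\U_\xi$ zeros.

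Neither construction enlarges the column space, since their added columns are multiples of the constant column. Both use the familiar fact that redundant parameters change the BIC without changing the fit; see \citet{Rao} for a recent discussion.

\section{Necessity of an ordering condition for consistent selection}
The proof of the theorem is complete. However, the asymptotic remark of \citet{source} names no particular property, and it could be read as a comparison with the BIC on the \emph{original} models. This raises a separate question: \textit{Does the UBIC recover the true equation whenever the unpadded BIC does?} We show that bounded uncertainty does not guarantee this, and we give the exact condition. The argument is the classical treatment of underfitted and overfitted models \citep{Nishii}. General sufficient conditions of the same kind for random penalties appear in \citet{SinWhite} and \citet{PanIC}.

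Let $u_t=\Phi\xi^*+z$, where $z\sim\mathcal{N}(0,\sigma^2I)$, $\sigma>0$, and the fixed vector $\xi^*\ne0$ has support $S^*$. Assume that $\Phi$ is deterministic, has a fixed number of columns, and satisfies $\Phi^\top\Phi/N\to Q$ with $Q$ positive definite. The potential models form a fixed list of nonempty supports $S$ that includes $S^*$. Each is fitted by least squares and has a possibly random integer uncertainty $\U_S\ge0$ that is bounded in probability. Call a criterion \emph{consistent} if $S^*$ is its unique minimizer with probability tending to one, and put $d_S=|S|+\U_S-|S^*|-\U_{S^*}$. We claim that the UBIC is consistent if and only if
\begin{equation}\label{eq:order}
\Pr(d_S\ge1)\to1\quad\text{for every listed }S\supsetneq S^*.
\end{equation}

Let $P_S$ project orthogonally onto the span of the columns $\Phi_S$ indexed by $S$, and let $R_S=\norm{(I-P_S)u_t}_2^2$. For large $N$, the $|S|$ fitted coefficients and $R_S$ are almost surely nonzero, and the UBIC of $S$ minus that of $S^*$ is
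\begin{equation}\label{eq:gap}
\Delta_S=N\log(R_S/R_{S^*})+d_S\log N.
\end{equation}
Write $b_S=(I-P_S)\Phi\xi^*$, which vanishes for $S\supseteq S^*$. Since $b_S^\top z$ has mean zero and variance $O(N)$, and $\norm{P_Sz}_2^2$ has mean $\sigma^2|S|$, we have
\begin{equation}\label{eq:rss}
R_S=\norm{b_S}_2^2+2b_S^\top z+\norm{z}_2^2-\norm{P_Sz}_2^2
=\norm{b_S}_2^2+N\sigma^2+o_P(N).
\end{equation}
If $S$ omits some $j\in S^*$, then $b_S=\Phi v$ for a vector with $v_j=\xi_j^*$, so $\liminf\norm{b_S}_2^2/N\ge\lambda_{\min}(Q)(\xi_j^*)^2>0$. The first term of (\ref{eq:gap}) then grows linearly in $N$ and the second is $O_P(\log N)$, so $\Pr(\Delta_S>0)\to1$. If instead $S\supsetneq S^*$, then
\begin{equation}
0\le N\log\frac{R_{S^*}}{R_S}\le\frac{R_{S^*}-R_S}{R_S/N}\le\frac{\norm{P_Sz}_2^2}{R_S/N}=O_P(1).
\end{equation}
Hence $\Delta_S\ge\log N-O_P(1)$ when $d_S\ge1$, whereas $\Delta_S\le0$ when $d_S\le0$. As $d_S$ is an integer and the list is finite, the claim follows. Integrality was used only for the necessity of (\ref{eq:order}).

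Setting every $\U_S=0$ recovers the consistency of the BIC. On the other hand, suppose a listed $S$ adds one term to $S^*$, with $\U_S=1$ and $\U_{S^*}=3$. Then $\Delta_S\le-\log N$, and the UBIC rejects the true equation. The stronger reading of the asymptotic remark is therefore false for arbitrary bounded uncertainties.

Finally, we check (\ref{eq:order}) for the coefficient-of-variation uncertainty of \citet{UBIC}. Their Gaussian prior has identity covariance and is centered at the least-squares estimate $\xi_S$, which is then also the posterior mean. The posterior covariance and the uncertainty before rounding are given by
\begin{equation}
V_S=\Bigl(I+\frac{N}{R_S}\Phi_S^\top\Phi_S\Bigr)^{-1},\qquad
\CV_S=\frac{\sum_{j\in S}\sqrt{(V_S)_{jj}}}{\norm{\xi_S}_1},\qquad
\U_S=\lambda_{\U}\frac{\CV_S}{\min_T\CV_T},
\end{equation}
where $T$ runs over the list and the weight $\lambda_{\U}\ge0$ is common to all models. Let $Q_S$ be the principal submatrix of $Q$ on $S$. For $S\supseteq S^*$, Equation (\ref{eq:rss}) gives $NV_S\to\sigma^2Q_S^{-1}$ in probability, and $\xi_S$ is unbiased with covariance $O(1/N)$. Consequently,
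\begin{equation}\label{eq:cv}
\sqrt N\,\CV_S\to\frac{\sigma}{\norm{\xi^*}_1}\sum_{j\in S}\sqrt{(Q_S^{-1})_{jj}}\quad\text{in probability}.
\end{equation}
By the Cauchy--Schwarz inequality, $1/(Q_S^{-1})_{jj}$ is the minimum of $v^\top Qv$ over vectors supported in $S$ with $v_j=1$. Enlarging $S$ thus decreases no summand in (\ref{eq:cv}) and adds positive ones. For $S\supsetneq S^*$, it follows that $\U_S\ge\U_{S^*}$, and so $d_S\ge1$, with probability tending to one. Rounding preserves these inequalities.

In this regression setting, the UBIC with the coefficient-of-variation uncertainty is therefore consistent, rounded or not, provided the uncertainties stay bounded in probability. Boundedness is a hypothesis here, as it is in \citet{source}; we do not claim that every adaptive choice of $\lambda_{\U}$ satisfies it.

\end{document}
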